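# A Short Proof of the Task Allocation Bound for Computationally Constrained Stream Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eidenbenz and Locher showed that $n$ stream processing tasks can be allocated to $c$ resources at a cost within a factor $O(n^{O(1/c)})$ of the optimum, provided that the task graph is series-parallel-decomposable and that computation dominates communication. Their algorithm solves a continuous relaxation, re-solves it until no task holds more than one unit of capacity, and then rounds greedily.

We give a short, self-contained proof of this theorem. The rounding is analyzed by one application of the AM–GM inequality, which also shows that the re-solving phase can be omitted. If communication increases the cost of any allocation by a factor of at most $\gamma$, we obtain the ratio $\gamma(1+4n^{2/c})$ for the original algorithm and $\gamma(1+n^{1/c})$ for the shortened one. Under the same condition, a linear program extends the second bound to all directed acyclic graphs.

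## I. Introduction

A stream processing job is a network of tasks that all run at the same time. Tasks that share a machine slow each other down, and the delay of the job is that of its slowest path. A good allocation must therefore decide which tasks deserve a lightly loaded machine.

Eidenbenz and Locher [1] formalized this problem and showed that it is NP-hard. Their main result [1, Theorem III.7] is that a deterministic algorithm, $\mathcal A^{disc}$, has approximation ratio $O(n^{O(1/c)})$ on computationally constrained series-parallel-decomposable (SPD) graphs. The proof has three steps:

1. Optimal fractional *shares* of the total capacity $c$ are derived by calculus.
2. Shares larger than $1$ are capped one at a time, and an exchange argument is used to claim that the outcome is optimal among capped solutions.
3. A greedy rounding is shown to fit into $c$ resources, by a case distinction on how often the sorted shares drop steeply. This step uses the cap.

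In this paper, we dispense with the second step and replace the case distinction by a single inequality. The total share is at least a sum of $c$ terms whose product telescopes, so AM–GM shows that the $c$-th resource has room for all remaining tasks, however large the shares are. The additive error from rounding up is paid for by the heaviest path. The first step reduces to a short induction with the Cauchy–Schwarz inequality. We use no result of [1].

Section II fixes the model and records two lower bounds. Section III proves the theorem and extends it to general acyclic graphs. Section IV attributes the ingredients, and Section V closes the paper.

## II. Model

This section recalls the definitions of [1] and states the lower bounds that we need.

### A. Task Allocation

An instance consists of a directed acyclic graph $G=(V,E)$ on $n$ tasks, task weights $w(v)>0$, edge weights $b(e)\ge 0$, and a number $c\ge1$ of resources. Throughout, $P$ ranges over the source-to-sink paths of $G$.

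An *allocation* is a map $r:V\to\{1,\dots,c\}$. Let $n_r(v)$ be the number of tasks on resource $r(v)$. The *streaming cost* of $r$ is

$$
d(r):=\max_P\Big(\sum_{v\in P}w(v)\,n_r(v)+\sum_{\substack{(u,v)\in P\\ r(u)\ne r(v)}}b(u,v)\Big),
$$

and $\mathrm{OPT}:=\min_r d(r)$. Let $\hat d(r)$ be the same maximum without the edge terms.

**Definition II.1.** An instance is *$\gamma$-constrained* if $d(r)\le\gamma\,\hat d(r)$ for every allocation $r$.

The *computationally constrained* instances of [1] are those with $\gamma\in O(1)$.

### B. Series-Parallel-Decomposable Graphs

An SPD graph is a single task, or a composition of $k\ge2$ disjoint SPD graphs $H_1,\dots,H_k$. The *parallel* composition is their union. The *serial* composition also has an edge from every sink of $H_i$ to every source of $H_{i+1}$, for $i<k$. As in [1], the graph is given with its decomposition tree, whose leaves are the tasks.

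A source-to-sink path of a parallel composition lies in one part. In a serial composition, it consists of one freely chosen source-to-sink path from each part. This gives the following rule.

**Fact II.2.** For nonnegative task costs, the largest cost of a path is obtained by evaluating the tree with a sum at each serial node and a maximum at each parallel node.

### C. General Bounds

*Shares* are numbers $x(v)>0$, one per task. They are *feasible* if $\sum_v x(v)\le c$, and their *continuous cost* is

$$
\delta_G(x):=\max_P\sum_{v\in P}\frac{w(v)}{x(v)} .
$$

**Lemma II.3.** In every instance:

(a) $\sum_{v\in P}w(v)\le\mathrm{OPT}$ for each path $P$.

(b) There are feasible shares $x\le 1$ with $\delta_G(x)\le\mathrm{OPT}$.

*Proof.* Let $r$ be optimal. Part (a) holds because $n_r(v)\ge1$. For (b), set $x(v):=1/n_r(v)$. The shares on each nonempty resource sum to $1$, and $\delta_G(x)=\hat d(r)\le \mathrm{OPT}$. ∎

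## III. Algorithm

We first compute shares of least continuous cost and then round them. Both procedures are those of [1].

### A. Continuous Algorithm

Algorithm $\mathcal A^{cont}$ receives an SPD graph and a capacity $a>0$. Going up the tree, it sets $W(v):=w(v)$ at each leaf. For a composition $H$ of $H_1,\dots,H_k$, with $W_i:=W(H_i)$, it sets

$$
W(H):=\sum_i W_i\quad\text{(parallel)},\qquad W(H):=\Big(\sum_i\sqrt{W_i}\Big)^2\quad\text{(serial)}.
$$

Going down the tree, it divides the capacity of each node among the children, in proportion to $W_i$ at a parallel node and to $\sqrt{W_i}$ at a serial node. The amount that reaches a leaf is its share.

**Lemma III.1.** On an SPD graph $H$, algorithm $\mathcal A^{cont}$ minimizes $\delta_H(x)$ among all shares of total at most $a$.

*Proof.* Write $x(H)$ for the total share of $H$. It suffices to show that $x(H)\,\delta_H(x)\ge W(H)$ for all shares $x$, with equality for those of $\mathcal A^{cont}$ at any capacity.

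For a single task, equality always holds. For a composition, let $a_i:=x(H_i)$. By induction, $\delta_{H_i}(x)\ge W_i/a_i$, with equality for $\mathcal A^{cont}$. By Fact II.2, $x(H)\,\delta_H(x)$ is therefore at least

$$
\Big(\sum_i a_i\Big)\max_i\frac{W_i}{a_i}\ge\sum_i W_i
\qquad\text{or}\qquad
\Big(\sum_i a_i\Big)\sum_i\frac{W_i}{a_i}\ge\Big(\sum_i\sqrt{W_i}\Big)^2
$$

in the parallel and the serial case, respectively. The first inequality is tight when $a_i\propto W_i$. The second is Cauchy–Schwarz and is tight when $a_i\propto\sqrt{W_i}$. ∎

### B. Discrete Algorithm

The rounding procedure has a parameter $K$ and does not look at the graph.

> **Pack$(x,K)$.** Sort the tasks by nonincreasing share. While tasks remain, let $y$ be the share of the first remaining task, and put the next $\lceil K/y\rceil$ tasks on a new resource. If fewer remain, put all of them there.

The following lemma is the core of our proof. It needs no cap on individual shares.

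**Lemma III.2.** If $x$ is feasible and $K\ge n^{1/c}$, then Pack$(x,K)$ uses at most $c$ resources, and its allocation $r$ satisfies $n_r(v)\le 1+K/x(v)$ for all $v$.

*Proof.* Call the first task on a resource its *leader*. The leader of $v$'s resource has a share $y\ge x(v)$, so $n_r(v)\le\lceil K/y\rceil\le1+K/x(v)$.

Suppose that a $c$-th resource is opened, and let $y_1,\dots,y_c$ be the shares of the first $c$ leaders. For $2\le k\le c$, consider the tasks after leader $k-1$, up to and including leader $k$. There are $\lceil K/y_{k-1}\rceil$ of them, and each has share at least $y_k$. These sets are disjoint and exclude the first leader. Hence

$$
y_1+K\frac{y_2}{y_1}+K\frac{y_3}{y_2}+\dots+K\frac{y_c}{y_{c-1}}\;\le\;\sum_v x(v)\;\le\;c .
$$

The $c$ terms on the left have mean at most $1$. By AM–GM, their product $K^{c-1}y_c$ is at most $1$. Thus $K/y_c\ge K^c\ge n$, and the $c$-th resource takes all remaining tasks. ∎

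**Theorem III.3.** On every $\gamma$-constrained SPD instance, running $\mathcal A^{cont}$ with capacity $c$ and then Pack with $K=n^{1/c}$ gives an allocation of cost at most $\gamma(1+n^{1/c})\,\mathrm{OPT}$.

*Proof.* For any feasible $x$ and any $K\ge n^{1/c}$, Lemmas III.2 and II.3(a) show that Pack returns a valid allocation $r$ with

$$
d(r)\le\gamma\,\hat d(r)\le\gamma\max_P\sum_{v\in P}\Big(w(v)+K\frac{w(v)}{x(v)}\Big)\le\gamma\big(\mathrm{OPT}+K\,\delta_G(x)\big). \tag{1}
$$

The shares of $\mathcal A^{cont}$ satisfy $\delta_G(x)\le\mathrm{OPT}$ by Lemmas III.1 and II.3(b). ∎

This establishes a deterministic $O(n^{O(1/c)})$-approximation for computationally constrained SPD graphs. For $c\ge\log_2 n$, the ratio is at most $3\gamma$. The algorithm consists of two tree traversals, a sort and a scan, so it takes $O(n\log n)$ operations on real numbers.

### C. The Original Algorithm

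Inequality (1) also covers $\mathcal A^{disc}$ itself [1, Algorithm 3], which calls Pack with $K=2n^{2/c}$ after the following loop.

> Start with $H:=G$ and $a:=c$. Run $\mathcal A^{cont}$ on $H$ with capacity $a$. If the largest share exceeds $1$, fix that share at $1$, remove its task from $H$, decrease $a$ by $1$, and repeat. Stop when no share exceeds $1$ or no task remains.

Removing a task means deleting its leaf from the tree, discarding nodes left without children, and contracting nodes left with one child. By Fact II.2, this has the same effect on the continuous cost as setting that task's cost to zero.

**Corollary III.4.** On every $\gamma$-constrained SPD instance, $\mathcal A^{disc}$ returns an allocation of cost at most $\gamma(1+4n^{2/c})\,\mathrm{OPT}$.

*Proof.* A removed task had a share in $(1,a]$. So $a-1>0$, and the other shares sum to less than $a-1$, which makes them a candidate solution for the next call. By Lemma III.1, the cost $\delta_H(x)$ never increases from one call to the next. It therefore stays at most $\mathrm{OPT}$.

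At the end, the shares of all tasks sum to at most $c$. On any path of $G$, the unfixed tasks contribute at most $\mathrm{OPT}$ to the continuous cost. So do the fixed tasks, by Lemma II.3(a). Hence $\delta_G(x)\le2\,\mathrm{OPT}$, and (1) gives the claim. ∎

*Remark.* The text of [1] treats the cost of a removed task as a constant. The recursion of $\mathcal A^{cont}$ has no input for such constants, so we have followed the pseudocode, which removes the task. One may instead define the loop by the output specified in [1, Lemma III.6], namely shares that are optimal subject to $x\le1$. Then Lemma II.3(b) gives $\delta_G(x)\le\mathrm{OPT}$, and the corollary follows directly from (1).

### D. General Acyclic Graphs

Inequality (1) does not use the SPD structure. As a by-product, we can address the question in [1, Section V] about arbitrary acyclic topologies, in the computationally constrained case.

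**Corollary III.5.** For every $\gamma$-constrained instance with rational weights on a directed acyclic graph, an allocation of cost at most $\gamma(1+n^{1/c})\,\mathrm{OPT}$ can be found in polynomial time.

*Proof.* If $c\ge n$, give each task its own resource and apply Lemma II.3(a). Otherwise, take variables $T$, $t_v$ and $p_{vj}\ge0$ for $v\in V$ and $1\le j\le n$, and abbreviate

$$
\lambda(v):=\sum_j j\,p_{vj},\qquad x(v):=\sum_j p_{vj}/j .
$$

Minimize $T$ subject to $\sum_v x(v)\le c$ and

$$
\begin{aligned}
&\textstyle\sum_j p_{vj}=1,\quad w(v)\lambda(v)\le t_v\le T &&\text{for all } v\in V,\\
&t_u+w(v)\lambda(v)\le t_v &&\text{for all }(u,v)\in E .
\end{aligned}
$$

This is a rational linear program of polynomial size, so it can be solved in polynomial time [2]. For fixed $p$, the least possible $T$ is $\max_P\sum_{v\in P}w(v)\lambda(v)$. Setting $p_{vj}=1$ for $j=n_r(v)$, where $r$ is an optimal allocation, shows that the optimal $T$ is at most $\mathrm{OPT}$.

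By Cauchy–Schwarz, $\lambda(v)x(v)\ge1$, so an optimal solution satisfies $\delta_G(x)\le T\le\mathrm{OPT}$. Now apply (1) with $K=n^{1/c}$. The group sizes in Pack can be found exactly by comparing $(sy)^c$ with $n$ for $s=1,\dots,n$. ∎

## IV. Related Work

The closest work is that of Eidenbenz and Locher [1], and we know of no other proof of their theorem. The model, Lemma II.3(b) and the procedures $\mathcal A^{cont}$ and Pack come from their paper. They also bound the total share from below using the ratios of consecutive leaders' shares. They then discard the leading share and ask whether at least half of the ratios are large. By contrast, we keep the leading share as one of the $c$ terms. It cancels in the product, which is why the cap is no longer needed.

The *continuous problem* is older. Monma, Schrijver, Todd and Wei [3] studied it on directed acyclic graphs through Lagrangian duality and gave closed-form solutions for special classes, including series-parallel graphs. Lemma III.1 is thus not new, and we prove it only to be self-contained.

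The rounding step is related to *bin packing*. Comparing each group of a sorted list with its neighbor is familiar from the grouping techniques of Fernandez de la Vega and Lueker [4] and of Karmarkar and Karp [5]. Bansal, Liu and Sankar [6] study the packing of fragile objects, where every object limits the load of its bin. Pack handles a unit-weight case of that problem. Their approximation guarantees refer to an optimal packing, whereas Lemma III.2 assumes only a bound on the sum of the shares.

Two further ingredients are standard in *precedence-constrained scheduling*. Charging an additive error to the heaviest path goes back to Graham [7]. Linear programs that trade path length against a budget, as in Corollary III.5, are used for example by Skutella [8].

## V. Conclusion

For computationally constrained SPD graphs, the approximation theorem of [1] follows from Cauchy–Schwarz on the decomposition tree and AM–GM on the sorted shares. The same argument removes the capping loop and lowers the exponent from $2/c$ to $1/c$. Transfer costs enter only through the factor $\gamma$, so instances in which communication dominates remain outside its reach.

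## References

[1] R. Eidenbenz and T. Locher, "Task Allocation for Distributed Stream Processing," in *Proc. IEEE INFOCOM*, 2016. Numbering refers to the extended version, arXiv:1601.06060.

[2] L. G. Khachiyan, "A Polynomial Algorithm in Linear Programming," *Soviet Mathematics Doklady*, vol. 20, pp. 191–194, 1979.

[3] C. L. Monma, A. Schrijver, M. J. Todd, and V. K. Wei, "Convex Resource Allocation Problems on Directed Acyclic Graphs: Duality, Complexity, Special Cases, and Extensions," *Mathematics of Operations Research*, vol. 15, no. 4, pp. 736–748, 1990.

[4] W. Fernandez de la Vega and G. S. Lueker, "Bin Packing Can Be Solved Within $1+\varepsilon$ in Linear Time," *Combinatorica*, vol. 1, no. 4, pp. 349–355, 1981.

[5] N. Karmarkar and R. M. Karp, "An Efficient Approximation Scheme for the One-Dimensional Bin-Packing Problem," in *Proc. 23rd Symposium on Foundations of Computer Science (FOCS)*, 1982, pp. 312–320.

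[6] N. Bansal, Z. Liu, and A. Sankar, "Bin-Packing with Fragile Objects and Frequency Allocation in Cellular Networks," *Wireless Networks*, vol. 15, pp. 821–830, 2009.

[7] R. L. Graham, "Bounds for Certain Multiprocessing Anomalies," *Bell System Technical Journal*, vol. 45, no. 9, pp. 1563–1581, 1966.

[8] M. Skutella, "Approximation Algorithms for the Discrete Time-Cost Tradeoff Problem," *Mathematics of Operations Research*, vol. 23, no. 4, pp. 909–929, 1998.
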